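# Multi-Rate Estimate Sequences for Noisy Finite Sums: Acceleration, Unbounded Noise, and Minimax Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the oracle complexity of strongly convex composite finite sums whose gradients are observed with noise. Every term has its own smoothness constant and its own noise level. The noise may grow away from the solution, and it needs only a moment of order $\alpha\in(1,2]$. We give an accelerated variance-reduced method and a lower bound for all randomized algorithms, and the two agree up to a factor that depends only on $\alpha$. This improves the accelerated bound of Kulunchakov and Mairal, removes their assumption of uniformly bounded variance, and shows how much state-dependent noise acceleration can withstand. The method uses a single estimate sequence in which each term updates its anchor point at its own pace.

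## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^p}\ \big\{F(x)=f(x)+\psi(x)\big\},\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

Each $f_i$ is convex and $L_i$-smooth with $L_i>0$. The function $\psi$ is proper, closed and convex, and its proximal operator is available. Unless stated otherwise, $F$ is $\mu$-strongly convex, with minimizer $x^\star$ and minimum $F^\star$, and we are given $x_0$ with $F(x_0)-F^\star\le\Delta$. An oracle call at $(i,x)$ returns $\tilde\nabla f_i(x)=\nabla f_i(x)+\zeta$, where $\zeta$ is random. Such oracles arise when training examples are randomly perturbed.

Kulunchakov and Mairal (2020) combined acceleration and variance reduction in this setting. Suppose that the noise on term $i$ has variance at most $\sigma_i^2$ everywhere, and that indices are drawn from $Q=(q_i)$. Their complexity bound for reaching $\mathbb E[F(x)-F^\star]\le\varepsilon$ is

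$$O\left(\Big(n+\sqrt{\frac{nL_Q}{\mu}}\Big)\log\frac\Delta\varepsilon+\frac{\rho_Q\tilde\sigma^2}{\mu\varepsilon}\right), \tag{2}$$

where $L_Q=\max_i L_i/(nq_i)$, $\rho_Q=1/(n\min_i q_i)$ and $\tilde\sigma^2=\sum_i\sigma_i^2/(n^2q_i)$. Lan and Zhou (2018b) and Lan et al. (2019) also treat noisy finite sums with uniformly bounded variance.

That assumption already fails for unconstrained least squares with DropOut. Kulunchakov and Mairal can replace it by a bound at $x^\star$ for their unaccelerated methods, but they point out that this does not carry over to the accelerated ones. For a single expectation, acceleration under state-dependent noise has been studied by Woodworth and Srebro (2021) and Ilandarideva et al. (2025). Infinite variance has been studied by Nemirovski and Yudin (1983), Zhang et al. (2020) and Fatkhullin et al. (2025). These results do not exploit a finite sum.

With exact gradients, the first term of (2) is known to be improvable. Jin et al. (2022) and Wang and Zhang (2022) obtain $n+\sum_i\sqrt{L_i/(n\mu)}$ times a logarithm. Wang and Zhang also give a lower bound, based on a span argument, that matches up to a factor $\log n$. Hannah et al. (2018) save a logarithmic factor when $n$ exceeds the condition number. For $\mu=0$, Song et al. (2020) reduce the additive cost to $n\log\log n$. Our concern is what becomes of such rates under noise.

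Let $D_i(x)=f_i(x)-f_i(x^\star)-\nabla f_i(x^\star)^\top(x-x^\star)$. We assume that, conditionally on the past and on the query $(i,x)$,

$$\mathbb E[\zeta]=0,\qquad \mathbb E\|\zeta\|^\alpha\le\big(\sigma_i^2+M_iD_i(x)\big)^{\alpha/2},\qquad \alpha\in(1,2],\quad 0\le M_i\le4L_i. \tag{3}$$

The setting of (2) is $\alpha=2$ and $M_i=0$. The restriction $M_i\le 4L_i$ can always be met by enlarging $L_i$.

As an example, let $f_i$ be an expectation of convex $L_i$-smooth functions, with noise of $L^\alpha$ norm $\sigma_{i,\star}$ at $x^\star$. By co-coercivity, the noise at $x$ has $L^\alpha$ norm at most $\sigma_{i,\star}+\sqrt{2L_iD_i(x)}$. So (3) holds with $\sigma_i^2=2\sigma_{i,\star}^2$ and $M_i=4L_i$.

Write $\bar L,\bar M,\bar\sigma$ for the arithmetic means of the $L_i,M_i,\sigma_i$, and set

$$\beta=\frac\alpha2,\qquad \nu=\frac{\alpha}{2(\alpha-1)},\qquad \chi(\kappa)=\frac1{\log(1+\kappa^{-1/2})}.$$

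The function $\chi$ is increasing, and $\sqrt\kappa\le\chi(\kappa)\le\sqrt\kappa+\frac12$. We call $\hat x$ an *$\varepsilon$-solution* if $\mathbb E[(F(\hat x)-F^\star)^\beta]\le\varepsilon^\beta$. For $\alpha=2$, this is the usual criterion and $\nu=1$. Our contributions are as follows.

- **Minimax complexity.** For all parameters in (3) and all $\varepsilon\le10^{-4}\Delta$, the expected number of calls that is necessary and sufficient for an $\varepsilon$-solution is, up to factors depending only on $\alpha$,
$$\mathcal C(\varepsilon)=n+\left[\sum_{i=1}^n\chi\Big(\frac{L_i}{n\mu}\Big)+\Big(\frac{\bar M}{\mu}\Big)^{\nu}\right]\log\frac\Delta\varepsilon+\Big(\frac{\bar\sigma^2}{\mu\varepsilon}\Big)^{\nu}. \tag{4}$$

- **A better bound under the original assumptions.** If $\alpha=2$ and $\bar M=0$, then (4) is at most a constant times (2), for every $Q$. Indeed, the sum in (4) is at most $n/2+\sqrt{n\bar L/\mu}$, while $L_Q\ge\bar L$ and $\rho_Q\tilde\sigma^2\ge\bar\sigma^2$. A well-chosen $Q$ already gives the right noise term in (2), so the gain is in the coefficient of the logarithm. For $L_1=n^3\mu$ and $L_i=2\mu$ otherwise, it drops from $n^{3/2}$ to $O(n)$.

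- **Acceleration with unbounded variance.** If $\alpha=2$ and $L_i=L\ge n\mu$, that coefficient is of order $\sqrt{nL/\mu}+\bar M/\mu$. Full acceleration is thus possible exactly when $\bar M=O(\sqrt{nL\mu})$. For $L/\mu=n^2$ and such $\bar M$, we get $n^{3/2}$. The bounds for unaccelerated variance reduction and for accelerated methods run on full passes are both $n^2$.

- **Infinite variance.** For $\alpha<2$, only the two noise terms change, and no clipping is needed. We know of no earlier accelerated variance-reduction guarantee for finite sums with such noise.

- **The case $\mu=0$.** The same method is optimal up to an additive $O(n\log\log 4n)$.

Section 2 describes the method and Section 3 analyzes it. Section 4 gives the lower bound, and Section 5 discusses limitations.

## 2. A Framework Based on Multi-Rate Estimate Sequences

It is convenient to absorb the factor $1/n$. Put

$$\varphi_i=\frac{f_i}n,\quad \ell_i=\frac{L_i}n,\quad B_i=\frac{D_i}n,\quad v_i(x)=\frac{\sigma_i^2}{n^2}+\frac{M_i}{n}B_i(x).$$

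The noise of $\tilde\nabla\varphi_i(x)=\tilde\nabla f_i(x)/n$ has $\alpha$-th moment at most $v_i(x)^\beta$. Let $\Psi(x)=\psi(x)-\psi(x^\star)+\nabla f(x^\star)^\top(x-x^\star)$. The functions $\Psi$ and $B_i$ are convex and nonnegative, and $F-F^\star=\Psi+\sum_iB_i$. By Theorem 2.1.5 of Nesterov (2004),

$$B_i(x')\ge B_i(x)+\nabla B_i(x)^\top(x'-x)+\frac1{2\ell_i}\|\nabla\varphi_i(x')-\nabla\varphi_i(x)\|^2. \tag{5}$$

In particular, $\|\nabla B_i(x)\|^2\le2\ell_iB_i(x)$.

### 2.1 A Gradient Table with Square-Integrable Errors

The method stores one gradient estimate per term. These estimates serve as control variates, so they are allowed to be biased. We use this freedom to remove their heavy tails.

To compute $\widehat\nabla\varphi_i(x)$, call $\tilde\nabla\varphi_i(x)$ three times and return either member of the closest pair of answers. This is a three-point version of the robust selection rule of Nemirovski and Yudin (1983).

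**Lemma 1 (Error of a table entry).** *Conditionally on the past, $\mathbb E\|\widehat\nabla\varphi_i(x)-\nabla\varphi_i(x)\|^2\le27v_i(x)$.*

*Proof.* Let $X_1,X_2,X_3$ be the norms of the three errors, and let $t$ be their median. Two answers lie within $t$ of the gradient. The closest pair contains one of them and has diameter at most $2t$, so the returned error is at most $3t$. Moreover $t^2\le X_1X_2+X_1X_3+X_2X_3$. Each $X_j$ has conditional mean at most $\sqrt{v_i(x)}$, so each product has mean at most $v_i(x)$. ∎

### 2.2 An Iteration with One Period per Term

**Algorithm 1 (one stage).**

*Input:* a center $c$, a point $w\in\operatorname{dom}\psi$, a scalar $\gamma>0$, a table $(z^i)$, and rates $r_i\ge2^{13}\sqrt{\kappa_i}$, where $\kappa_i=\ell_i/\gamma$.

*Parameters:* Let $K$ be the least power of two that is at least $\max(1,\sum_ir_i)$. Define the integer $m_i$ so that $K/m_i$ is the least power of two that is at least $\max(1,\sqrt{\kappa_i})$. Set
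$$q_i=r_i/K,\qquad \eta=64/(\gamma K),\qquad A_k=K/64+k,\qquad \bar x_0=w.$$

For $k=1,\dots,K$:

1. For each $i$ such that $k-1$ is a positive multiple of $m_i$, set $z^i\leftarrow\widehat\nabla\varphi_i(\bar x_{k-1})$. Denote the current entries by $z_k^i$ and their sum by $\bar z_k$.
2. Compute
$$x_k=\operatorname{Prox}_{k\eta\psi}\Big[c-\eta\Big(\sum_{t<k}g_t+\bar z_k\Big)\Big],\qquad \bar x_k=\frac{A_{k-1}\bar x_{k-1}+x_k}{A_k}.$$
3. With $b=m_i\lfloor(k-1)/m_i\rfloor$, the anchor and the query point of term $i$ are
$$\tilde x_k^i=\bar x_b,\qquad y_k^i=\frac{A_b\bar x_b+m_ix_k}{A_b+m_i}.$$
4. Draw $i_k=i$ with probability $q_i$, and set $g_k=\bar z_k+(\tilde\nabla\varphi_i(y_k^i)-z_k^i)/q_i$. With the remaining probability, draw no index and set $g_k=\bar z_k$.

*Output:* $\bar x_K$.

Only the query point of the sampled term has to be formed. Since $r_iK/m_i\ge2^{13}\kappa_i$, the parameters satisfy

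$$\frac\eta{q_i}\le\frac{A_0}{2m_i\ell_i}. \tag{6}$$

**The underlying estimate sequence.** Define

$$d_0(x)=\frac{\|x-c\|^2}{2\eta},\qquad d_k(x)=d_{k-1}(x)+g_k^\top(x-x_k)+\psi(x)-\psi(x_k),$$

and let $d_k^\star=\min d_k$. The iterate $x_k$ minimizes the function $\hat d_k$ obtained from $d_k$ by replacing $g_k$ with its prediction $\bar z_k$.

Over a period $b<k\le b+m_i$, the points $y_k^i$ average to $\bar x_{b+m_i}$. All anchors therefore lie on one sequence, and all terms finish at the same point $\bar x_K$.

**Links with earlier algorithms.** Acceleration through averaging and gradient predictions follows Cutkosky (2019) and Joulani et al. (2020). Coupling the query point to an anchor comes from Allen-Zhu (2017), and Song et al. (2020) use it with dual averaging. Query points that depend on the term appear in Lan and Zhou (2018a), Zhou et al. (2019), Jin et al. (2022) and Wang and Zhang (2022). Visiting terms at different frequencies is the idea behind gradient sliding (Lan, 2016).

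### 2.3 Restarts and Sampling Rates

Let $\varepsilon_s=2^{-s}\Delta$. We treat two cases together:

- if $\mu>0$, take $\gamma_s=\mu$ and $c_s=w_s$, the starting point of stage $s$;
- if $\mu=0$ and $\|x_0-x^\star\|\le R$, take $\gamma_s=2\varepsilon_s/R^2$ and $c_s=x_0$.

Set $\kappa_{i,s}=\ell_i/\gamma_s$, $\Lambda_s=\bar M/\gamma_s$ and $V_s=\bar\sigma^2/(\gamma_s\varepsilon_s)$. For a constant $C\ge2^{13}$, and with $0/0=0$, let

$$r_{i,s}=C\left[\chi(\kappa_{i,s})+\frac{M_i}{n\bar M}(\Lambda_s+\Lambda_s^\nu)+\frac{\sigma_i}{n\bar\sigma}(V_s+V_s^\nu)\right]. \tag{7}$$

**Algorithm 2 (restarted method).** Start from $w_0$ and $z^i=\widehat\nabla\varphi_i(w_0)$. For $s=0,1,\dots$:

1. If $z^i$ was computed at stage $s-j$ with $j\ge1$, keep it when $\kappa_{i,s}\le16^{-j}$. Otherwise replace it by $\widehat\nabla\varphi_i(w_s)$. This step is skipped for $s=0$.
2. Run Algorithm 1 with $c_s,w_s,\gamma_s,(r_{i,s})$ and a copy of the table. Call the output $w_{s+1}$.

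Terms with small $\kappa_{i,s}$ keep their entries over many stages, in the spirit of Hannah et al. (2018). All refresh times are deterministic.

## 3. Convergence Analysis under Unbounded Noise

We first analyze one stage with arbitrary rates, and then specialize to (7).

### 3.1 A Generic Result for One Stage

With $b$ as in step 3 of Algorithm 1, define

$$P_k^i=\frac{A_{b+m_i}}{m_i}B_i(y_k^i)-\frac{A_b}{m_i}B_i(\tilde x_k^i),\qquad S_k^i=A_0B_i(w)+\sum_{t\le k}P_t^i.$$

Our Lyapunov function is

$$\Phi_k=\frac{d_k(x^\star)-d_k^\star+E_k}{K},\qquad E_k=A_0\Psi(w)+\sum_{t\le k}\Psi(x_t)+\sum_iS_k^i.$$

We also need

$$T=\Phi_K+\frac1K\sum_{k=0}^{K-1}\Phi_k,\qquad Y=\frac1K\sum_{k=1}^K\sum_i\big[B_i(y_k^i)+B_i(\tilde x_k^i)\big].$$

The quantity $Y$ governs the state-dependent noise met during the stage. The next lemma shows that $T$ controls both $Y$ and the final error.

**Lemma 2 (Pathwise bounds).** *We have $E_k\ge0$ for all $k$, $F(\bar x_K)-F^\star\le T$, and $Y\le256\,T$.*

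*Proof.* Fix $i$ and drop it from the notation. Let $\bar B_0=B(w)$. For $b=m,2m,\dots,K$, let $\bar B_b$ be the mean of $B(y_k)$ over $b-m<k\le b$. Convexity gives $B(\bar x_b)\le\bar B_b$. By induction over the periods, $S_b\ge A_b\bar B_b$ and

$$S_{b+j}\ge\Big(1-\frac jm\Big)A_b\bar B_b+\frac{A_{b+m}}m\sum_{k=b+1}^{b+j}B(y_k)\ge0\qquad(0\le j\le m).$$

Hence $E_k\ge0$. Convexity of $\Psi$ then gives $E_K\ge A_K(F(\bar x_K)-F^\star)$, which proves the second claim. Summing the displayed inequality yields

$$KS_K+\sum_{k<K}S_k\ge\frac{A_0m}2\sum_{b\in\{0,m,\dots,K\}}\bar B_b\ge\frac{A_0}4\sum_{k=1}^K\big[B(y_k)+B(\tilde x_k)\big].$$

Sum over $i$, divide by $K^2$, and use $A_0=K/64$. ∎

Let $\mathcal F_k$ contain everything observed just before $i_k$ is drawn. Write $e_k^i=z_k^i-\nabla\varphi_i(\tilde x_k^i)$, and define the $\mathcal F_k$-measurable variables

$$u_k=\frac{64}{K}\sum_i\frac{\|e_k^i\|^2}{\gamma r_i},\qquad h_k=\frac6K\sum_ir_i^{1-\alpha}\Big(\frac{32\,v_i(y_k^i)}\gamma\Big)^\beta.$$

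**Proposition 3 (One-step relation).** *For every $\mathcal F_k$-measurable $\lambda\ge0$,*

$$\mathbb E\big[(\lambda+\Phi_k)^\beta\mid\mathcal F_k\big]\le(\lambda+\Phi_{k-1}+u_k)^\beta+h_k.$$

*Proof.* All expectations are conditional on $\mathcal F_k$. Let $\Gamma=\hat d_k(x^\star)-\hat d_k(x_k)$ and

$$\Pi(\xi)=\Gamma+\xi^\top(x^\star-x_k)+\frac\eta2\|\xi\|^2.$$

The function $\hat d_k$ is $(1/\eta)$-strongly convex with minimizer $x_k$, which has two consequences. First, $\Gamma\ge\|x^\star-x_k\|^2/(2\eta)$, so $\Pi(\xi)$ is a nonnegative constant plus $\frac\eta2\|\xi+(x^\star-x_k)/\eta\|^2$. Second, $d_k^\star\ge\hat d_k(x_k)-\frac\eta2\|g_k-\bar z_k\|^2$, so

$$d_k(x^\star)-d_k^\star\le\Pi(g_k-\bar z_k).$$

Let $X=(\nabla\varphi_i(y_k^i)-z_k^i)/q_i$ when $i_k=i$, and $X=0$ when no index is drawn. Given $i_k=i$, the vector $g_k-\bar z_k-X$ is centered, with $\alpha$-th moment at most $q_i^{-\alpha}v_i(y_k^i)^\beta$. The variable $E_k$ is nonnegative and $\mathcal F_k$-measurable. Apply Lemma 10 given $i_k$, and then Jensen's inequality over $i_k$:

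$$\mathbb E(\lambda+\Phi_k)^\beta\le\Big(\lambda+\frac{E_k+\mathbb E\,\Pi(X)}K\Big)^\beta+6\Big(\frac\eta{2K}\Big)^\beta\sum_iq_i^{1-\alpha}v_i(y_k^i)^\beta. \tag{8}$$

The last term equals $h_k$.

Next, $\hat d_k(x_k)=d_{k-1}(x_k)\ge d_{k-1}^\star$ and $\mathbb EX=\sum_i\nabla\varphi_i(y_k^i)-\bar z_k$. With $\delta_i=\nabla\varphi_i(y_k^i)-\nabla\varphi_i(\tilde x_k^i)$, it follows that

$$\mathbb E\,\Pi(X)\le d_{k-1}(x^\star)-d_{k-1}^\star-\Psi(x_k)-\sum_i\nabla B_i(y_k^i)^\top(x_k-x^\star)+\sum_i\frac\eta{q_i}\big(\|\delta_i\|^2+\|e_k^i\|^2\big).$$

The definition of $y_k^i$ gives $x_k-x^\star=(y_k^i-x^\star)+\frac{A_b}{m_i}(y_k^i-\tilde x_k^i)$. Convexity for the first part and (5) for the second give

$$\nabla B_i(y_k^i)^\top(x_k-x^\star)\ge P_k^i+\frac{A_b}{2m_i\ell_i}\|\delta_i\|^2.$$

By (6), the terms in $\|\delta_i\|^2$ have a nonpositive total. Thus $E_k+\mathbb E\,\Pi(X)\le K(\Phi_{k-1}+u_k)$, which we substitute in (8). ∎

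**Theorem 4 (Convergence of one stage).** *Algorithm 1 satisfies*

$$\mathbb E\,T^\beta\le\mathbb E\left(\frac{F(w)-F^\star+\frac\gamma2\|c-x^\star\|^2}{32}\right)^\beta+4\,\mathbb E\Big(\sum_ku_k\Big)^\beta+2\,\mathbb E\sum_kh_k. \tag{9}$$

*Proof.* Let $W_k=(2-k/K)\Phi_k+\frac1K\sum_{t=0}^{k-1}\Phi_t$, so that $W_0=2\Phi_0$ and $W_K=T$. Replacing $\Phi_k$ by $\Phi_{k-1}$ in $W_k$ gives exactly $W_{k-1}$. Since $1\le2-k/K\le2$, rescaling Proposition 3 yields

$$\mathbb E[(\lambda+W_k)^\beta\mid\mathcal F_k]\le(\lambda+W_{k-1}+2u_k)^\beta+2h_k.$$

Apply Lemma 11, and note that $2\Phi_0$ is the fraction in (9). ∎

### 3.2 Complexity of the Restarted Method

**Theorem 5 (Convergence of Algorithm 2).** *There is a universal constant $C_0$ such that the following holds with $C=C_0^{1/(\alpha-1)}$. Suppose that $w_0$ is a $\Delta$-solution and $\mathbb E\|w_0\|^\alpha<\infty$. Then $w_s$ is an $\varepsilon_s$-solution for every $s$. The expected number of calls to term $i$ used to compute it is at most $3+2\sum_{t<s}r_{i,t}$.*

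*Proof.* Write $G_t=F(w_t)-F^\star$, and assume $\mathbb EG_t^\beta\le\varepsilon_t^\beta$ for all $t\le s$. We bound the three terms of (9) at stage $s$, dropping the index $s$ from $\gamma,r_i,\kappa_i,\Lambda,V$. Below, $c_1$ and $c_2$ are universal constants. We use throughout that $x\mapsto x^\beta$ is subadditive and that $\beta>1/2$.

*Initial term.* The quantity $\frac\gamma2\|c_s-x^\star\|^2$ is at most $G_s$ when $\mu>0$, and at most $\varepsilon_s$ when $\mu=0$. The first term of (9) is therefore at most $2(\varepsilon_s/32)^\beta\le\frac12\varepsilon_{s+1}^\beta$.

*Two consequences of (7).* For any points $y^1,\dots,y^n$, with $\mathcal B=\sum_iB_i(y^i)$,

$$\sum_i\frac{v_i(y^i)}{\gamma r_i}\le\frac{\varepsilon_s+\mathcal B}C,\qquad\sum_ir_i^{1-\alpha}\Big(\frac{v_i(y^i)}\gamma\Big)^\beta\le C^{1-\alpha}(\varepsilon_s^\beta+\mathcal B^\beta). \tag{10}$$

To see this, let $a_i=\sigma_i/(n\bar\sigma)$ and $a_i'=M_i/(n\bar M)$. Each family sums to at most one, and

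$$v_i/\gamma=a_i^2V\varepsilon_s+a_i'\Lambda B_i.$$

The first inequality follows from $r_i\ge C\max(a_iV,a_i'\Lambda)$. For the second, use $r_i\ge C\max(a_iV^\nu,a_i'\Lambda^\nu)$ and $\nu(\alpha-1)=\beta$. The $i$-th summand is then at most $C^{1-\alpha}[a_i\varepsilon_s^\beta+(a_i')^{1-\beta}B_i(y^i)^\beta]$, and Hölder's inequality concludes.

*Fresh noise.* By (10) and concavity, $\sum_kh_k\le192\,C^{1-\alpha}(\varepsilon_s^\beta+Y^\beta)$.

*Table errors.* Let $j_i\ge0$ be the age, in stages, of the entry passed to Algorithm 1. Let $p_k^i$ be the point at which $z_k^i$ was computed. It equals $w_{s-j_i}$ for $k\le m_i$, and $\tilde x_k^i$ afterwards. We have

$$\|e_k^i\|^2\le2\|z_k^i-\nabla\varphi_i(p_k^i)\|^2+2\|\nabla\varphi_i(p_k^i)-\nabla\varphi_i(\tilde x_k^i)\|^2.$$

The contribution of the first terms to $\sum_ku_k$ is a sum, with deterministic weights, of the squared errors of successive table entries. Order these entries chronologically. By Lemma 1 and the last part of Lemma 11, each squared error may be replaced by $27v_i(p_k^i)$, at the cost of a factor 2 in the $\beta$-th moment.

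The points $p_k^i$ and $\tilde x_k^i$ can differ only if $j_i\ge1$ and $k\le m_i$. In that case, $M_i\le4L_i$ and (5) give

$$v_i(p_k^i)\le v_i(\tilde x_k^i)+4\ell_iB_i(w_{s-j_i}),$$
$$\|\nabla\varphi_i(p_k^i)-\nabla\varphi_i(\tilde x_k^i)\|^2\le4\ell_i\big[B_i(w_s)+B_i(w_{s-j_i})\big].$$

Together with the first inequality of (10), this shows that

$$\mathbb E\Big(\sum_ku_k\Big)^\beta\le c_1\,\mathbb E\Big[\Big(\frac{\varepsilon_s+Y}C\Big)^\beta+Z^\beta\Big],\qquad Z=\sum_{i:\,j_i\ge1}\frac{\kappa_i}{r_i}\big[B_i(w_s)+B_i(w_{s-j_i})\big].$$

An entry that was kept satisfies $\kappa_i/r_i\le\sqrt{\kappa_i}/C\le4^{-j_i}/C$. Grouping the terms by age, we get $Z\le C^{-1}\sum_{j=1}^s4^{-j}(G_s+G_{s-j})$. Hence

$$\mathbb EZ^\beta\le C^{-\beta}\varepsilon_s^\beta\sum_{j\ge1}4^{-j\beta}(1+2^{j\beta})\le4C^{-\beta}\varepsilon_s^\beta.$$

*Closing the induction.* The proximal operator is nonexpansive, and $B_i$ and $v_i$ grow at most quadratically. So all iterates have finite $\alpha$-th moments, by induction. Thus $\mathbb EY^\beta<\infty$, and (9) gives $\mathbb ET^\beta<\infty$. Using $Y\le256\,T$ and $\beta\ge\alpha-1$, we obtain

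$$\mathbb ET^\beta\le\tfrac12\varepsilon_{s+1}^\beta+c_2C^{1-\alpha}\big(\varepsilon_{s+1}^\beta+\mathbb ET^\beta\big).$$

With $C_0=\max(2^{13},4c_2)$, this gives $\mathbb EG_{s+1}^\beta\le\mathbb ET^\beta\le\varepsilon_{s+1}^\beta$.

*Number of calls.* In stage $t$, term $i$ receives $r_{i,t}$ calls in expectation from step 4 of Algorithm 1. It receives $3(K/m_i-1)\le6\chi(\kappa_{i,t})$ calls from step 1.

Suppose that Algorithm 2 replaces an entry of age $j$ at stage $t$. Then $\kappa_{i,t}>16^{-j}$. Since $\kappa_{i,t}$ at most doubles per stage, $\kappa_{i,t'}\ge32^{-j}$ for $t-j<t'\le t$. As $\chi(32^{-j})\ge1/(2j)$, the values $\chi(\kappa_{i,t'})$ sum to at least $1/2$ over this window.

These windows are disjoint, so there are at most $2\sum_t\chi(\kappa_{i,t})$ replacements. Each costs three calls, as does the initialization. The total is at most $3+\sum_t[r_{i,t}+12\chi(\kappa_{i,t})]\le3+2\sum_tr_{i,t}$. ∎

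**Corollary 6 (Upper bound, $\mu>0$).** *For $\varepsilon\le\Delta/2$, Algorithm 2 started at $w_0=x_0$ finds an $\varepsilon$-solution with $O_\alpha(\mathcal C(\varepsilon))$ calls in expectation.*

*Proof.* Run $\lceil\log_2(\Delta/\varepsilon)\rceil$ stages and sum (7) over $i$ and $s$. With $V=\bar\sigma^2/(\mu\varepsilon)$, geometric summation gives $\sum_s(V_s+V_s^\nu)\le2(V+V^\nu)\le2+4V^\nu$. With $\Lambda=\bar M/\mu$, the condition $M_i\le4L_i$ implies

$$\sqrt\Lambda\le2\sum_i\sqrt{\frac{L_i}{n\mu}}\le2\sum_i\chi\Big(\frac{L_i}{n\mu}\Big). \tag{11}$$

It remains to use $\Lambda\le\sqrt\Lambda+\Lambda^\nu$. ∎

**Corollary 7 (Upper bound, $\mu=0$).** *If $\|x_0-x^\star\|\le R$, an $\varepsilon$-solution can be found with an expected number of calls*

$$O_\alpha\left(n\log\log(4n)+R\sum_i\sqrt{\frac{L_i}{n\varepsilon}}+\Big(\frac{\bar MR^2}\varepsilon\Big)^\nu+\Big(\frac{\bar\sigma R}\varepsilon\Big)^{2\nu}\right). \tag{12}$$

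See Appendix B.1 for the proof.

## 4. Lower Bounds for Randomized Algorithms

An *instance* is a problem (1) in any finite dimension, with $F$ $\mu$-strongly convex and $F(x_0)-F^\star\le\Delta$, together with an oracle satisfying (3). An algorithm knows $\psi$ and all the parameters. It may choose indices, query points and its stopping time adaptively and at random. No span or norm restriction is imposed.

**Theorem 8 (Lower bound).** *Fix all the parameters, and let $\varepsilon\le\Delta/100$. Suppose that an algorithm achieves $F(\hat x)-F^\star\le\varepsilon$ with probability at least $7/8$ on every instance. Then its worst-case expected number of calls is at least $c_\alpha\mathcal C(\varepsilon)$, where $c_\alpha>0$ depends only on $\alpha$.*

The proof, in Appendix B.2, uses three families of instances.

- The first places Nesterov's chain on orthogonal blocks, as in Lan and Zhou (2018a) and Wang and Zhang (2022). Its links are flattened and split by parity, as in Woodworth and Srebro (2016). Writing them as distances to bounded sets lets us handle queries of any norm.
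- The second is a classical two-point construction.
- The third reveals the solution through rare events, an idea used by Woodworth and Srebro (2021) and Arjevani et al. (2023).

**Corollary 9 (Minimax complexity).** *For $\varepsilon\le10^{-4}\Delta$, the minimax expected number of calls for an $\varepsilon$-solution is $\Theta_\alpha(\mathcal C(\varepsilon))$. For $\mu=0$, expression (12) with $n$ in place of $n\log\log(4n)$ is a lower bound.*

*Proof.* By Markov's inequality, an $\varepsilon$-solution has error at most $64\varepsilon$ with probability at least $7/8$. Also, $\mathcal C(64\varepsilon)=\Omega_\alpha(\mathcal C(\varepsilon))$ in the stated range. Theorem 8 and Corollary 6 give the first claim.

For the second, apply the first with $\Delta=10^4\varepsilon$ and modulus $2\Delta/R^2$. Every such instance has $\|x_0-x^\star\|\le R$, and $\chi(\kappa)\ge\sqrt\kappa$. ∎

## 5. Discussion

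Formula (4) separates the three sources of difficulty. Smoothness, noise growth and noise at the solution contribute additively, and the tail exponent affects only the last two.

The method has some limitations. It stores $n$ vectors, whereas the accelerated SVRG method of Kulunchakov and Mairal stores a constant number. It needs the problem parameters, and we have neither optimized its large constants nor tested it numerically.

For $\alpha<2$, we control the moment of order $\alpha/2$ of the error rather than its mean. We do not address the optimal dependence on a confidence level. For $\mu=0$, our upper and lower bounds differ by a factor $\log\log(4n)$ on the term $n$.

## Appendix A. Auxiliary Inequalities

The first lemma is of von Bahr–Esseen type. The second adapts a concave-function inequality of Burkholder (1973).

**Lemma 10 (Adding centered noise).** *If $\lambda\ge0$ and $v$ are fixed and $\mathbb EZ=0$, then*
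$$\mathbb E(\lambda+\|v+Z\|^2)^\beta\le(\lambda+\|v\|^2)^\beta+6\,\mathbb E\|Z\|^\alpha.$$

*Proof.* For all vectors $u\ne0$ and $z$,

$$\|u+z\|^\alpha\le\|u\|^\alpha+\alpha\|u\|^{\alpha-2}u^\top z+6\|z\|^\alpha.$$

If $\|z\|\le\|u\|$, this follows from the tangent bound for $t\mapsto t^\beta$ at $\|u\|^2$, together with $\|u\|^{\alpha-2}\|z\|^2\le\|z\|^\alpha$. Otherwise, the left side is at most $4\|z\|^\alpha$ and the linear term is at least $-2\|z\|^\alpha$. Take $u=(\sqrt\lambda,v)$ and $z=(0,Z)$, and integrate. The case $u=0$ is trivial. ∎

**Lemma 11 (Concave domination).** *Let $W_k,u_k,h_k$ be nonnegative, with $W_{k-1},u_k,h_k$ measurable for $\mathcal F_k$, where $(\mathcal F_k)$ is a filtration. Suppose that, for all $\mathcal F_k$-measurable $\lambda\ge0$,*
$$\mathbb E[(\lambda+W_k)^\beta\mid\mathcal F_k]\le(\lambda+W_{k-1}+u_k)^\beta+h_k.$$
*Then*
$$\mathbb EW_K^\beta\le\mathbb EW_0^\beta+2\,\mathbb E\Big(\sum_ku_k\Big)^\beta+\mathbb E\sum_kh_k.$$
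*In particular, if $\xi_k\ge0$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[\xi_k\mid\mathcal F_k]\le u_k$, then $\mathbb E(\sum_k\xi_k)^\beta\le2\,\mathbb E(\sum_ku_k)^\beta$.*

*Proof.* Take $\lambda=U_k=u_1+\dots+u_k$. By concavity,

$$(U_{k-1}+W_{k-1}+2u_k)^\beta-(U_{k-1}+W_{k-1})^\beta\le(U_{k-1}+2u_k)^\beta-U_{k-1}^\beta\le2(U_k^\beta-U_{k-1}^\beta).$$

Sum the resulting bounds on the increments of $\mathbb E(U_k+W_k)^\beta$. For the last claim, $W_k=\xi_1+\dots+\xi_k$ satisfies the hypothesis with $h_k=0$, by Jensen's inequality. ∎

## Appendix B. Remaining Proofs

### B.1 Proof of Corollary 7

Let $H=\bar L+\bar\sigma/R$, $g=\sum_i\widehat\nabla\varphi_i(x_0)$ and $e=g-\nabla f(x_0)$. Since $v_i(x_0)\le\sigma_i^2/n^2+2\ell_i^2R^2$, Lemma 1 and Minkowski's inequality give $\mathbb E\|e\|^2\le54H^2R^2$.

Set $w_0=\operatorname{Prox}_{\psi/(2H)}[x_0-g/(2H)]$. Smoothness and Young's inequality give

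$$F(w_0)\le f(x_0)+g^\top(w_0-x_0)+H\|w_0-x_0\|^2+\psi(w_0)+\frac{\|e\|^2}{2H}.$$

The point $w_0$ minimizes the right side, so we may replace it there by $x^\star$. This yields $F(w_0)-F^\star\le HR^2+R\|e\|+\|e\|^2/(2H)$. Hence $w_0$ is a $\Delta$-solution for $\Delta=36HR^2$.

Put $u=\Delta/\varepsilon$. If $u\le1$, we stop. Otherwise, we apply Theorem 5 with $\bar s=\lceil\log_2u\rceil$ stages. The noise terms of (7) grow geometrically, and they contribute $O_\alpha(1)$ plus the last two terms of (12).

The numbers $\kappa_{i,s}$ double at each stage. Those above one contribute $O(R\sqrt{\ell_i/\varepsilon})$ to $\sum_s\chi(\kappa_{i,s})$. The others contribute $O(1+\log\bar s)$, because $\chi(2^{-j})=O(1/(1+j))$.

It remains to bound $n\log\bar s$. If $u\le(4n)^4$, it is $O(n\log\log4n)$. Otherwise, it is at most $u^{1/4}\log\bar s=O(\sqrt u)$. This is absorbed in (12), since $\sqrt{\bar L}\le\sum_i\sqrt{\ell_i}$ and $\sqrt{\bar\sigma R/\varepsilon}\le1+(\bar\sigma R/\varepsilon)^{2\nu}$. ∎

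### B.2 Proof of Theorem 8

Notation introduced here is local, and $x_0=0$ throughout. Let $\bar N$ be the worst-case expected number of calls, and stop the algorithm after $N=\lfloor8\bar N\rfloor$ calls. It still succeeds with probability at least $3/4$. So if, on a random instance, its error is at least some fixed number with probability greater than $1/4$, that number is at most $\varepsilon$.

Since a sum of four terms is at most four times the largest, it suffices to bound $N$ below by each term of (4).

**Step 1: the smoothness terms.** The oracle is exact in this step.

*A chain.* Fix $\kappa>0$, and let $\tau\in(0,1)$ solve $\kappa(1-\tau)^2=4\tau$. Then

$$\tau^{-1/2}=\kappa^{-1/2}+\sqrt{1+1/\kappa}\le(1+\kappa^{-1/2})^2,$$

so $\tau^2\ge e^{-8/\chi(\kappa)}$. Choose $m>N$ with $\tau^{2(m-N)}\le1/2$, and let $b=\sum_{l=0}^{2m-1}\tau^l$. On $\mathbb R^m$, define

$$H_\delta(\xi)=\frac\kappa8\sum_{j<m}\big(|\xi_j-\xi_{j+1}|-\delta\big)_+^2-b\xi_1+\frac12\|\xi\|^2.$$

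Let $\xi^\delta$ be its minimizer and $G_\delta=H_\delta(0)-H_\delta(\xi^\delta)$.

For $\delta=0$, the minimizer is $\xi_j^0=\tau^{j-1}+\tau^{2m-j}$. Indeed, the partial derivatives with $j\ge2$ vanish there by the equation for $\tau$, and all $m$ of them sum to $\sum_j\xi_j^0-b=0$. Therefore $G_0=b\xi_1^0/2\le1/(1-\tau)$. For $t\le N$, it follows that

$$\frac12\sum_{j>t}(\xi_j^0)^2\ge\frac{\tau^{2t}}{4(1-\tau^2)}\ge\frac{\tau^{2t}}8G_0.$$

The functions $H_\delta$ are 1-strongly convex and converge locally uniformly to $H_0$. Their minimizers and minima thus converge, and we can fix $\delta>0$ such that

$$\frac12\sum_{j>t}\big(\xi_j^\delta-\delta/2\big)_+^2\ge\frac{\tau^{2t}}{10}G_\delta\qquad(0\le t\le N). \tag{13}$$

*Hiding the chain.* Draw independent labels $\pi_1,\dots,\pi_m$ uniformly from $\{1,\dots,d\}$. For $x\in\mathbb R^{m\times d}$, write $x_{[j]}=x_{j,\pi_j}$. Fix $\rho>\|\xi^\delta\|$, and for $e\in\{0,1\}$ let

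$$\mathcal K_e=\big\{x:\ \|x\|\le\rho,\ \ |x_{[j]}-x_{[j+1]}|\le\delta\ \text{ for all }j<m\text{ with }j\equiv e\ (\mathrm{mod}\ 2)\big\}.$$

The function

$$h(x)=\frac\kappa4\big[\operatorname{dist}^2(x,\mathcal K_0)+\operatorname{dist}^2(x,\mathcal K_1)\big]-b\,x_{[1]}$$

is convex and $\kappa$-smooth. Its gradient is determined by $x$, $\pi_1$ and the two projections of $x$.

The links of one parity involve disjoint pairs of coordinates, and projecting onto their constraints does not increase the norm. So, on the ball of radius $\rho$, the function $h+\frac12\|\cdot\|^2$ equals $H_\delta(x_{[1]},\dots,x_{[m]})$ plus half the squared norm of the other entries. Its minimizer therefore has $x_{[j]}=\xi_j^\delta$ and zeros elsewhere.

*Each call reveals one label.* Condition on the algorithm's internal randomness. Consider a simulated run in which call number $t+1$ to $h$ is answered after deleting the links $j>t$ from both sets. That answer depends only on $\pi_1,\dots,\pi_{t+1}$.

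For each parity, the simulated projection is independent of the labels appearing in the deleted links of that parity. It lies in the ball, so at most $4\rho^2/\delta^2$ of its entries exceed $\delta/2$ in absolute value. Except with probability $4\rho^2/(\delta^2d)$, it thus satisfies the deleted constraints and equals the true projection.

Suppose the simulated run ends after $t$ calls to $h$. Project its output onto the ball, which can only bring it closer to the minimizer. By the same count, the entries $[j]$ with $j>t$ of this point are at most $\delta/2$, except with probability $4\rho^2/(\delta^2d)$.

Neither $\rho$ nor $\delta$ depends on $d$. So, with probability tending to one as $d\to\infty$, the real and simulated runs agree. By strong convexity and (13), the error is then at least $\frac1{10}e^{-8t/\chi(\kappa)}G_\delta$.

*Combining the terms.* Build independent functions $h_i$ on orthogonal blocks $x^{(i)}$, with $\kappa_i=L_i/(n\mu)$. Set

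$$f_i(x)=n\mu a_i^2\,h_i(x^{(i)}/a_i),\qquad\psi(x)=\frac\mu2\|x\|^2.$$

Choose $a_i$ so that block $i$ has initial error $\omega_i\Delta$, where $\omega_i>0$ and $\sum_i\omega_i=1$. Run the simulation on all blocks at once, and let $N_i$ be the number of calls to term $i$. For large $d$, with probability at least $1/2$,

$$F(\hat x)-F^\star\ge\frac\Delta{10}\sum_i\omega_i\,e^{-8N_i/\chi(\kappa_i)}.$$

With $\omega_i=1/n$, the right side is at least $\frac\Delta{10}(1-N/n)$. Hence $N\ge0.9\,n$.

With $\omega_i=\chi(\kappa_i)/X$ and $X=\sum_i\chi(\kappa_i)$, Jensen's inequality bounds it below by $\frac\Delta{10}e^{-8N/X}$. Hence $N\ge\frac X{16}\log(\Delta/\varepsilon)$.

**Step 2: noise at the solution.** We use the following fact here and in Step 3. If $I$ is a Bernoulli variable with mean $\theta\in(0,1]$, then

$$\mathbb E|I/\theta-1|^\alpha\le2\theta^{1-\alpha}. \tag{14}$$

We may assume $V=\bar\sigma^2/(\mu\varepsilon)>0$. Let $\theta=8^{1/(\alpha-1)}V^{-\nu}$. If $\theta>1$, then $V^\nu=O_\alpha(1)$ and Step 1 suffices.

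Otherwise, work on $\mathbb R$ with $\psi(x)=\mu x^2/2$ and $f_i(x)=2\varsigma\sigma_ix/\sqrt V$, where $\varsigma$ is a uniform random sign. The oracle returns $If_i'(x)/\theta$, with a fresh $I$ at each call. By (14), its noise has $\alpha$-th moment at most $8\theta^{1-\alpha}V^{-\beta}\sigma_i^\alpha=\sigma_i^\alpha$.

The initial error is $2\varepsilon$, so success requires an output with the sign of $x^\star$. Zero answers carry no information about $\varsigma$. The success probability is therefore at most $\frac12+N\theta$, and $N\ge1/(4\theta)=\Omega_\alpha(V^\nu)$.

**Step 3: growth of the noise.** We may assume $\Lambda=\bar M/\mu>0$. Let $\theta=16^{1/(\alpha-1)}\Lambda^{-\nu}$. If $\theta>1$, then $\Lambda\le256$ and $\Lambda^\nu=O_\alpha(\sqrt\Lambda)$, so (11) and Step 1 suffice. Otherwise $\Lambda\ge16$.

Take $m=4N+1$ and labels $\pi_j$ as in Step 1. Let $x^\star\in\mathbb R^{m\times d}$ have entries $a2^{-j}$ at positions $(j,\pi_j)$ and zeros elsewhere, where $\mu a^2=6\Delta$. Set

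$$f_i(x)=\frac{M_i}{2\Lambda}\|x-x^\star\|^2,\qquad\psi=0.$$

Then $f_i$ is $L_i$-smooth, $F(x)=\frac\mu2\|x-x^\star\|^2$, and $F(0)\le\Delta$.

Call the position of the first maximal entry in row $j$ of $x$ its *guess* for $\pi_j$. Let $J(x)$ be the first row with a wrong guess, or $m+1$ if there is none. Comparing the guessed entry with the true one shows that

$$\|x-x^\star\|^2\ge\tfrac12a^24^{-J(x)}\qquad\text{if }J(x)\le m. \tag{15}$$

At a query $(i,x)$, the oracle draws a fresh integer $U\ge0$ with $\mathbb P(U>l)=\theta2^{-l}$ for $l\ge0$. It returns $\frac{M_i}\Lambda(x-\xi)$, where, with $J=J(x)$:

- the rows of $\xi$ before row $J$ are those of $x^\star$;
- row $J+l$ of $\xi$ is that of $x^\star$ multiplied by $\mathbf 1\{U>l\}\,2^l/\theta$.

This answer is unbiased, and it is exact if $J=m+1$. For $J\le m$, inequalities (14) and (15) and $\|\cdot\|_2\le\|\cdot\|_\alpha$ give

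$$\mathbb E\|\xi-x^\star\|^\alpha\le\sum_{l\ge0}(a2^{-J-l})^\alpha\,2(\theta2^{-l})^{1-\alpha}=\frac{\Lambda^\beta}4(a2^{-J})^\alpha\le\Big(\frac\Lambda2\|x-x^\star\|^2\Big)^\beta.$$

After multiplication by $(M_i/\Lambda)^\alpha$, the right side is $(M_iD_i(x))^\beta$. So (3) holds.

Let $t$ be the sum of the draws of $U$ made so far. Simulate the oracle with $\min(J(x),t+1)$ in place of $J(x)$. The simulated history depends only on the first $t$ labels. Hence $J(x)>t+1$ has probability at most $1/d$, for each query and for the output.

Since $\mathbb EU=2\theta$, the final value of $t$ is at most $4\theta N<m$ with probability at least $1/2$. By (15), the real run therefore has error at least $\frac\Delta34^{-4\theta N}$ with probability at least $\frac12-\frac{N+1}d$. For large $d$, we conclude that

$$N\ge\frac{\log(\Delta/(3\varepsilon))}{4\theta\log4}=\Omega_\alpha\Big(\Lambda^\nu\log\frac\Delta\varepsilon\Big).\qquad∎$$

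**Remark.** If all $L_i\ge2\mu$, the lower bound also holds with $\psi=0$ and $f$ strongly convex. In Steps 1 and 2, add $\frac\mu2\|x\|^2$ to each $f_i$ instead of using $\psi$, and build the chains with $L_i/2$. Only constants change, because $\chi(\kappa/2)\ge\chi(\kappa)/\sqrt2$.
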